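\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\bf Priors for Making the Bias of the Posterior Mean\\ Exponentially Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bias reduction prior removes the term of order $n^{-1}$ from the bias of the posterior mean. We show that in regular real-analytic models a proper prior, depending on the sample size but not on the data, can reduce the bias to $O(e^{-cn})$, uniformly on compact sets and without loss of asymptotic efficiency. This holds for a one-dimensional parameter, for a scalar parameter with orthogonal nuisance parameters, and for the whole canonical parameter of an exponential family or a logistic regression model. For a general vector parameter it holds whenever the formal equations for the prior are solvable. The observations may be dependent, and the exponential order cannot be improved in general.
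\end{abstract}
{\it Keywords}: Analytic symbols, Bias reduction, Exponential families, Posterior means, Squared Jeffreys prior.

\section{Introduction}

A Bayesian point estimator inherits a systematic error from its prior. When no subjective information is available, it is therefore natural to select the prior by the sampling behavior of the resulting estimator. Firth (1993) studied penalties that remove the leading bias of the posterior mode, and Hirose and Mano (2020) treated general scalar estimands in this way. Ghosh and Liu (2011) chose the prior to bring the posterior mean close to the maximum likelihood estimator.

For the bias of the posterior mean, the question goes back to Hartigan (1965). Miyata and Yanagimoto (2024) obtained the term of order $n^{-1}$ for independent observations, under assumptions on the expectations of the remainders. A prior solving their differential equation has bias $o(n^{-1})$. The solution is the Fisher information in one dimension and the squared Jeffreys prior in canonical exponential families. Sakai, Matsuda and Kubokawa (2024) treated non-i.i.d.\ models and gave the integrability condition for this equation. Yano (2026) avoided that condition by replacing the posterior with the invariant law of a diffusion, and Iba (2024) estimated the bias from posterior samples. These general results all concern the leading term. Exactly unbiased posterior means are known in special models (Meng and Zaslavsky, 2002; Sakai et al., 2024). Estimators that need not be posterior means can be corrected to any fixed order (Withers, 1987).

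Here we improve $o(n^{-1})$ to $O(e^{-cn})$ for analytic models. We first expand the bias to a number of terms proportional to $n$, under conditions on the likelihood alone. We then find a series $\sum_j n^{-j}u_j$ for the log-prior that cancels the expansion. The main difficulty is the growth of $u_j$. The equation is nonlinear, and each order can involve two more derivatives, for which Cauchy's estimate costs $(2j)!$. We prove that the growth is at most $C^{j+1}j!$, which is what an exponential rate requires.

Series with this growth are the analytic symbols of Boutet de Monvel and Kr\'ee (1967) and Sj\"ostrand (1982). From that theory we borrow optimal truncation, composition with an operator of opposite phase, and the treatment of transport equations on nested domains. Rouby, Sj\"ostrand and V\~u Ng\d{o}c (2020) used analytic symbols to obtain exponentially small errors for Bergman kernels, a problem related to our exponential family case. The nonlinearity is handled by Newton's method with a loss of regularity at each step, as in Moser (1966).

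Section~\ref{main} states the results, and Section~\ref{impl} examines how far they are sharp. Sections~\ref{general} and \ref{specific} treat general and specific families. Section~\ref{concl} discusses limitations. The proofs are collected in the Appendices.

\section{Main results}\label{main}

The data $Y$ have a positive density or mass function $p_n(y|\theta)$, where $\theta$ ranges over an open convex set $\Xi\subset\mathbb R^d$. Let $\ell(\theta)=\log p_n(Y|\theta)$, and let $\hat\theta_\pi$ be the posterior mean under a prior $\pi$. For nonzero multi-indices put $\ell_\alpha=\partial^\alpha\ell/\alpha!$ and define the normalized joint cumulants
\[
\nu_{\alpha_1,\dots,\alpha_m}(\theta)=\frac1n\cum_\theta\{\ell_{\alpha_1}(\theta),\dots,\ell_{\alpha_m}(\theta)\},\qquad m\ge1 .
\]
For low orders we also use the customary notation, such as $\kappa_{rst}=n^{-1}E_\theta(\partial_r\partial_s\partial_t\ell)$ and $\kappa_{r,st}=n^{-1}\cum_\theta(\partial_r\ell,\partial_s\partial_t\ell)$. The information matrix is $I=(\kappa_{r,s})$, with inverse $(I^{rs})$. These quantities, and everything built from them, may depend on $n$. Constants never do, and $n$ is always at least some fixed $n_0$.

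A \emph{body} is a compact convex subset $D$ of $\Xi$ with nonempty interior. For vectors, $|\cdot|$ is the maximum norm. We write $D_r$ for the open $r$-neighborhood of $D$ in $\mathbb C^d$, and $\|f\|_r=\sup_{D_r}|f|$. Our conditions are as follows.
\begin{description}
\item[{[B1]}] For each body $D$ there are $r_0,M>0$ such that $\ell$ (for every $y$) and all the cumulants extend holomorphically to $D_{r_0}$, and
$\|\nu_{\alpha_1,\dots,\alpha_m}\|_{r_0}\le m!\,M^{|\alpha_1|+\dots+|\alpha_m|}$.
\item[{[B2]}] The identities $\kappa_r=0$, $\kappa_{rs}=-\kappa_{r,s}$ and $\partial_r\kappa_{st}=\kappa_{rst}+\kappa_{r,st}$ hold. On each body the eigenvalues of $I$ are bounded below by a positive constant.
\item[{[B3]}] For each compact $K\subset\Xi$ and $r>0$ there are $C,c>0$ such that
\[
\int\{p_n(y|t)p_n(y|\theta)\}^{1/2}dy\le Ce^{-cn}\qquad(\theta\in K,\ t\in\Xi,\ |t-\theta|\ge r).
\]
\end{description}
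Simple sufficient conditions are given in Section~\ref{general}.

Appendix~\ref{appB} defines vectors $B_0(u),B_1(u),\dots$ for a log-prior $u$. Each is a universal polynomial in finitely many cumulants, entries of $I^{-1}$, and derivatives of $u$ of positive order. The $k$th component of $B_0(u)$ is
\begin{equation}\label{B0}
\sum_jI^{kj}\Bigl\{\partial_ju+\sum_{r,s}I^{rs}(\kappa_{rsj}+\kappa_{r,js})\Bigr\}=e^{-u}\sum_j\partial_j(e^uI^{jk}),
\end{equation}
the coefficient in Proposition 1 of Miyata and Yanagimoto (2024).

\begin{theorem}\label{expansion}
Assume {\rm[B1]--[B3]}. Let $D$ be a body, $K$ a compact subset of its interior, and $r,R>0$. There are $C,c,\delta>0$ with the following property. If $u$ is holomorphic on $D_r$, real on $D$, and $\|u\|_r\le R$, then for $\pi\propto e^u1_D$, $\theta\in K$ and $1\le N\le\delta n$,
\begin{equation}\label{exp}
\Bigl|E_\theta\hat\theta_\pi-\theta-\sum_{j<N}\frac{B_j(u)(\theta)}{n^{j+1}}\Bigr|\le\frac{C^{N+1}N!}{n^{N+1}}+Ce^{-cn},
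\end{equation}
and
\begin{equation}\label{eff}
E_\theta\bigl|\hat\theta_\pi-\theta-n^{-1}I(\theta)^{-1}\nabla\ell(\theta)\bigr|^2\le Cn^{-2}.
\end{equation}
\end{theorem}

By \eqref{eff}, the mean squared error matrix is $n^{-1}I^{-1}+O(n^{-3/2})$. We require our priors to keep this property.

\begin{definition}
Proper priors $\pi_n$, not depending on the data, are \emph{exponential bias reduction priors} for $\theta_1,\dots,\theta_q$ if for each compact $K\subset\Xi$ there are $C,c>0$ such that, for all $\theta\in K$, inequality \eqref{eff} holds with $\pi=\pi_n$ and
\[
|E_\theta(\hat\theta_{\pi_n})_k-\theta_k|\le Ce^{-cn}\qquad(k=1,\dots,q).
\]
\end{definition}

Let $h$ be a formal variable standing for $1/n$, and put $\cB(u)=\sum_jh^jB_j(u)$. The cumulants are held fixed and are not expanded in $h$. A series $u=\sum_jh^ju_j$ can be substituted into $\cB$. By \eqref{B0}, the equation $\cB(u)=0$ is the triangular system
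\begin{equation}\label{system}
\nabla u_j=G_j:=-I\,[h^j]\,\cB\Bigl(\sum_{i<j}h^iu_i\Bigr),\qquad j=0,1,\dots,
\end{equation}
where $[h^j]$ extracts a coefficient. We consider the following condition.
\begin{description}
\item[(S)] Each of the successive vector fields $G_0,G_1,\dots$ is a gradient on $\Xi$.
\end{description}
The requirement on $G_0$ is the integrability condition of Sakai et al.\ (2024).

\begin{theorem}\label{mainthm}
Assume {\rm[B1]--[B3]} and one of the following.
\begin{itemize}
\item[\rm(a)] $q=1$, the set $\Xi$ is a product of open intervals, and $I_{1r}\equiv0$ for $r=2,\dots,d$.
\item[\rm(b)] $q=d$, and {\rm(S)} holds.
\end{itemize}
Then exponential bias reduction priors $\pi_n$ for $\theta_1,\dots,\theta_q$ exist. Moreover, there is a series $\sum_jh^ju_j$ annihilating the first $q$ components of $\cB$ such that, on each compact $K\subset\Xi$ and for each fixed $N$,
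\[
\sup_K|u_j|\le C_K^{j+1}j!\quad(j\ge0),\qquad
\log\pi_n=c_n+\sum_{j<N}n^{-j}u_j+O(n^{-N}),
\]
where $c_n$ is a normalizing term free of $\theta$.
\end{theorem}

The prior is obtained by summing a number of terms proportional to $n$. Case (a) involves no integrability condition, and neither do the three corollaries below.

\begin{corollary}\label{cor1}
If $d=1$ and {\rm[B1]--[B3]} hold, there are exponential bias reduction priors with $\pi_n(\theta)\propto I(\theta)\{1+O(n^{-1})\}$ on compact sets.
\end{corollary}

For the next result we assume a canonical exponential form.
\begin{description}
\item[(E)] Up to a term free of $\theta$, $\ell(\theta)=n\{\theta^\top\bar T-\psi(\theta)\}$, where $\psi$ may depend on $n$. For each body $D$, $\psi$ is holomorphic and uniformly bounded on some $D_{r_0}$, and the eigenvalues of $I=\nabla^2\psi$ on $D$ are bounded below by a positive constant.
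\end{description}

\begin{corollary}\label{cor2}
Condition {\rm(E)} implies {\rm[B1]--[B3]} and {\rm(S)}. There are exponential bias reduction priors for the whole vector $\theta$, and on compact sets they satisfy
\begin{equation}\label{Sdef}
\pi_n\propto(\det I)\exp\Bigl\{-\frac{S}{2n}+O(n^{-2})\Bigr\},\qquad S=\tr\bigl(I^{-1}\nabla^2\log\det I\bigr).
\end{equation}
Under the uncorrected prior $\pi\propto(\det I)1_D$, at interior points of a body $D$,
\begin{equation}\label{second}
E_\theta\hat\theta_\pi-\theta=\frac1{2n^2}I^{-1}\nabla S+O(n^{-3}).
\end{equation}
\end{corollary}

Orthogonality can always be arranged locally (Cox and Reid, 1987), which leads to a result for arbitrary scalar estimands.

\begin{corollary}\label{cor3}
Assume {\rm[B1]--[B3]}. Let $g$ be real-analytic near $\theta^0\in\Xi$, with $\nabla g(\theta^0)\ne0$. There are a fixed neighborhood of $\theta^0$ and proper priors $\pi_n$ under which the posterior mean of $g$ has bias $O(e^{-cn})$ uniformly on that neighborhood.
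\end{corollary}

\section{Implications}\label{impl}

\subsection{Optimality of the exponential order}

Even the simplest model satisfying (E) permits nothing faster, whether or not the estimator is Bayesian.

\begin{proposition}\label{lower}
Let $Y_1,\dots,Y_n$ be i.i.d.\ Bernoulli variables with log-odds $\theta$, and let $K$ be an interval of positive length. There is $C$ such that every real-valued estimator $T$ satisfies $\sup_{\theta\in K}|E_\theta T-\theta|\ge e^{-Cn}$.
\end{proposition}

\subsection{Role of the solvability condition}

For i.i.d.\ observations and uniformly analytic log-priors, (S) is necessary even for a weaker conclusion.

\begin{proposition}\label{necessary}
Assume {\rm[B1]--[B3]}, with cumulants that do not depend on $n$. Let $K$ be a closed cube in the interior of a body $D$. Let $v_n$ be holomorphic on $D_r$ and real on $D$, with $\sup_n\|v_n\|_r<\infty$. If the bias of the posterior mean under $e^{v_n}1_D$ is $O(n^{-k})$ uniformly on $K$ for every $k$, then {\rm(S)} holds.
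\end{proposition}

Thus, if such priors make the bias smaller than every power of $1/n$ on one cube, the bias can be made exponentially small on all compact sets.

\subsection{Dependence of the prior on the sample size}

A fixed analytic prior generally cannot go beyond $n^{-2}$. Consider an i.i.d.\ family satisfying (E). By \eqref{B0} and \eqref{exp}, a fixed positive analytic prior on a body with bias $o(n^{-1})$ on an open set is proportional to $\det I$. By \eqref{second}, its bias is $o(n^{-2})$ there only if $S$ is constant. When $d=1$, we have $S=V''(\mu)$, where $V$ is the variance as a function of the mean $\mu$. The bias is then $V'''(\mu)/(2n^2)+O(n^{-3})$, and the leading term vanishes identically only for the quadratic variance families of Morris (1982).

\section{Examples of general families}\label{general}

\subsection{Independent observations}\label{indep}

Let $Y_i$ be independent with densities $p_i(y|\theta)$. For each body $D$, suppose that the functions $\log p_i(y|\cdot)$ are holomorphic on some $D_r$ and that, for some $a>0$,
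\begin{equation}\label{envelope}
\sup_i\sup_{\theta\in D}E_\theta e^{aW_i}<\infty,\qquad W_i=\sup_{t\in D_r}\sum_s|\partial_s\log p_i(Y_i|t)|.
\end{equation}
Then [B1] and the identities in [B2] hold. Indeed, for $\theta\in D$ and complex $t$ with $|t-\theta|<\min(r,a)/2$, we have $|p_i(Y_i|t)|\le p_i(Y_i|\theta)e^{aW_i/2}$. The Taylor coefficient of $\log p_i$ of index $\alpha\neq0$ at $t$ is at most $C^{|\alpha|}W_i$ in modulus. Hence we may differentiate under the integral, and the joint moments of $m$ such coefficients extend holomorphically with bound $m!\,C^{\sum|\alpha_j|}$. The moment--cumulant formula and \eqref{lah} below give a bound of the same form for the cumulants, which add over $i$.

For i.i.d.\ observations, [B3] says that the Hellinger distance between $p(\cdot|t)$ and $p(\cdot|\theta)$ stays away from zero for $\theta\in K$ and $|t-\theta|\ge r$. This holds, for example, if $\Xi$ is bounded and the family extends continuously and identifiably to its closure.

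\subsection{Dependent Gaussian observations}

Let $Y\sim N_n(\mu(\theta),\Sigma(\theta))$, where the eigenvalues of $\Sigma$ on $\Xi$ lie in a fixed compact subset of $(0,\infty)$. Suppose that $\mu$ and $\Sigma$ are holomorphic on a fixed neighborhood of each body, with $\|\mu\|_2\le C\sqrt n$ and $\|\Sigma\|_{\rm op}\le C$. With $e=Y-\mu(\theta)$, Cauchy's estimate on a smaller neighborhood gives
\[
\ell_\alpha=c_\alpha+b_\alpha^\top e+e^\top A_\alpha e,\qquad n^{-1}|c_\alpha|+n^{-1/2}\|b_\alpha\|_2+\|A_\alpha\|_{\rm op}\le C^{|\alpha|}.
\]
A joint cumulant of order $m\ge2$ is a sum of at most $2^mm!$ terms of the forms $\tr(A\Sigma\cdots A\Sigma)$ and $b^\top\Sigma A\cdots\Sigma b$. Each is holomorphic and bounded by $nC^{\sum|\alpha_j|}$, and the means satisfy the same bound. This gives [B1].

By the explicit Gaussian affinity, [B3] holds if $\|\mu(t)-\mu(\theta)\|_2^2+\|\Sigma(t)-\Sigma(\theta)\|_F^2\ge c(r)n$ for $|t-\theta|\ge r$. For instance, Corollary~\ref{cor1} applies to the coefficient of a centered stationary AR(1) process with known innovation variance and $\Xi=(-a,a)$, $a<1$.

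\section{Examples of specific families}\label{specific}

\subsection{Logistic regression model}

Let $P(Y_i=1)=F(x_i^\top\beta)$, where $F$ is the logistic function. Suppose that the rows $x_i^\top$ of $X$ are bounded and that the eigenvalues of $X^\top X/n$ are bounded away from zero. Then $\psi(\beta)=n^{-1}\sum_i\log(1+e^{x_i^\top\beta})$ satisfies (E) on $\mathbb R^d$. One sequence of proper priors therefore makes the bias of all the coefficients exponentially small. The posterior mean exists for every sample, including separated samples.

Write $F_i',F_i'',F_i'''$ for the derivatives of $F$ at $x_i^\top\beta$. Put $W=\operatorname{diag}(F_i')$ and $(g_{ij})=X(X^\top WX)^{-1}X^\top$. Differentiating the log-determinant twice turns \eqref{Sdef} into
\[
\pi_n(\beta)\propto\det(X^\top WX)\exp\Bigl\{-\frac12\sum_iF_i'''g_{ii}^2+\frac12\sum_{i,j}F_i''F_j''g_{ij}^3+O(n^{-2})\Bigr\}.
\]

\subsection{Gamma distribution}

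Consider i.i.d.\ gamma variables with shape $k$ and scale $b$, and let $\Psi$ be the digamma function. In these coordinates
\[
G_0=\frac1{k\Psi'(k)-1}\Bigl(k\Psi''(k)-\Psi'(k),\ -\frac{2k\Psi'(k)}b\Bigr)^\top .
\]
The first component is free of $b$, while the second varies with $k$. So $G_0$ is not a gradient, and the first-order equation for the pair $(k,b)$ has no solution.

Nevertheless, each parameter has its own exponential bias reduction priors. The shape is orthogonal to $E(Y_1)=kb$, and the scale is orthogonal to $E(\log Y_1)=\Psi(k)+\log b$. The resulting parameter spaces are $(0,\infty)^2$ and $(0,\infty)\times\mathbb R$. Both are analytic reparametrizations of a family satisfying (E), so [B3] carries over, and \eqref{envelope} holds. Theorem~\ref{mainthm}(a) applies on the whole parameter space.

\section{Concluding Remarks}\label{concl}

Multiplying a bias reduction prior by a factor that is $1+O(n^{-1})$ on compact sets can make the bias exponentially small. For analytic models, Theorem~\ref{expansion} and Section~\ref{general} also address the two questions left by Miyata and Yanagimoto (2024), on dependent observations and on verifiable conditions.

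Our smoothness assumption is stronger than theirs. The dimension is fixed, and the constants depend on the compact set. We have not determined the best exponent $c$ or the best number of terms to use at a given sample size.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Boutet de Monvel, L. and Kr\'ee, P. (1967). Pseudo-differential operators and Gevrey classes. {\it Ann. Inst. Fourier}, 17:295--323.
\item Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. {\it J. Roy. Statist. Soc. Ser. B}, 49:1--39.
\item Firth, D. (1993). Bias reduction of maximum likelihood estimates. {\it Biometrika}, 80:27--38.
\item Ghosh, M. and Liu, R. (2011). Moment matching priors. {\it Sankhya A}, 73:185--201.
\item Hartigan, J. A. (1965). The asymptotically unbiased prior distribution. {\it Ann. Math. Statist.}, 36:1137--1152.
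\item Hirose, M. Y. and Mano, S. (2020). A Bayesian construction of asymptotically unbiased estimators. arXiv preprint.
\item Iba, Y. (2024). Bias correction of posterior means using MCMC outputs. arXiv:2409.03513.
\item Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. {\it Theory Probab. Appl.}, 4:319--329.
\item Meng, X.-L. and Zaslavsky, A. M. (2002). Single observation unbiased priors. {\it Ann. Statist.}, 30:1345--1375.
\item Miyata, Y. and Yanagimoto, T. (2024). Priors for reducing asymptotic bias of the posterior mean. arXiv:2409.19673.
\item Morris, C. N. (1982). Natural exponential families with quadratic variance functions. {\it Ann. Statist.}, 10:65--80.
\item Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations, I. {\it Ann. Scuola Norm. Sup. Pisa}, 20:265--315.
\item Rouby, O., Sj\"ostrand, J. and V\~u Ng\d{o}c, S. (2020). Analytic Bergman operators in the semiclassical limit. {\it Duke Math. J.}, 169:3033--3097.
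\item Sakai, M., Matsuda, T. and Kubokawa, T. (2024). Priors for second-order unbiased Bayes estimators. arXiv:2412.19187.
\item Sj\"ostrand, J. (1982). Singularit\'es analytiques microlocales. {\it Ast\'erisque}, 95.
\item Withers, C. S. (1987). Bias reduction by Taylor series. {\it Comm. Statist. Theory Methods}, 16:2369--2383.
\item Yano, S. (2026). Invariant measures as estimators: second-order stochastic expansions and bias reduction. arXiv:2609.39355.
\end{list}

\appendix

\section{Formal series with factorial bounds}\label{appA}

We use power series in $h$ and countably many other variables. Each other variable has weight 1 or 2, $h$ has weight 2, and every series has finitely many terms of each weight. Write $F=\sum h^jF_{jk}$, where $F_{jk}$ is free of $h$ and has weight $k$. Let $|F_{jk}|_1$ be the sum of the moduli of its coefficients. For $A\ge2$, say that $F$ has \emph{type} $A$ if
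\[
|F_{jk}|_1\le A^{1+j+k}j!\qquad(j,k\ge0).
\]
The constant $C$ and the exponent $p$ may increase from line to line, and $p$ depends only on $d$.

Since $j!\,j'!\le(j+j')!$ and $(j+1)!\le2^jj!$, sums, products, first derivatives and exact quotients by $h$ of series of type $A$ have type $A^p$. So does $e^F$ when $F_{00}=0$, because $(j,k)$ is an ordered sum of nonzero pairs in at most $8^{j+k}$ ways.

Select some variables $y_i$ of weight 1, and symmetric arrays with $|c_{i_1\dots i_m}|\le m!A^m$ for $m\ge2$. Let $\EE$ be the formal expectation under which the $y_i$ have mean zero and cumulants $h^{m-1}c_{i_1\dots i_m}$. That is,
\[
\EE(y_{i_1}\cdots y_{i_e})=\sum_{\mathcal P}\prod_{V\in\mathcal P}h^{|V|-1}c_{i_V},
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,e\}$ without singletons. The remaining variables are treated as constants. The operation $\EE$ never lowers weight. If all terms of $F$ have weight at least 3, then $F/h$ has only terms of positive weight, so $\log\EE e^{F/h}$ is defined weight by weight.

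Counting partitions into internally ordered blocks gives
\begin{equation}\label{lah}
\sum_{|\mathcal P|=b}\ \prod_{V\in\mathcal P}|V|!\le\frac{e!}{b!}\binom{e-1}{b-1}\le2^e\frac{e!}{b!},
\end{equation}
whether or not singletons are allowed.

\begin{lemma}\label{average}
If $F$ has type $A$, then $\EE F$ has type $A^p$. If also all terms of $F$ have weight at least 3, then $h\log\EE e^{F/h}$ is a power series of type $A^p$, with no negative powers of $h$, whose terms have weight at least 3.
\end{lemma}
{\sc Proof.} We have
\[
h\log\EE e^{F/h}=\sum_{a\ge1}\frac{h^{1-a}}{a!}\cum(F,\dots,F),
\]
with $a$ arguments. Choose a monomial of $h^{j_i}F_{j_ik_i}$ from the $i$th argument, and let $e$ be the total number of averaged factors. A partition of these factors into $b$ blocks defines a bipartite multigraph. Its vertices are the $a$ monomials and the $b$ blocks, and each factor joins its monomial to its block. The formula of Leonov and Shiryaev (1959) states that the joint cumulant of the monomials is the sum, over the partitions whose graph is connected, of the products of the block cumulants. It is a polynomial identity, so it applies to $\EE$.

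Connectedness gives $l=e-a-b+1\ge0$. The resulting power of $h$ is $j=l+\sum j_i\ge0$. With $w_i=2j_i+k_i\ge3$, the resulting weight is
\[
w=2+\sum_i(w_i-2)+(e-2b)\ge2+\frac13\sum_iw_i .
\]
Hence $w\ge3$, $a\le w$, and $e\le\sum w_i\le3w$. For given $w$ there are at most $C^w$ choices of $a,e,b$ and the pairs $(j_i,k_i)$. By \eqref{lah}, each choice contributes coefficients of total modulus at most
\[
\frac{(2A)^ee!}{a!\,b!}\prod_iA^{1+j_i+k_i}j_i!\le A^{pw}j!,
\]
because $e!\le(a+b+l)!\le3^{e+1}a!\,b!\,l!$. This proves the second assertion. The first is the same count for $a=1$, where $w\ge w_1\ge e$ without any assumption on weights. \qed

\section{The expansion of the bias}\label{appB}

\subsection*{The coefficients}

Fix a body $D$, and decrease $r_0\le1$ so that $I^{-1}$ is holomorphic and uniformly bounded on $D_{r_0}$. Let $0<\rho<r\le r_0$ and $\theta\in D_{r-\rho}$. Let $u$ be holomorphic with $\|u\|_r\le R$; here $u$ need not be real.

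Introduce variables $x_1,\dots,x_d$ and $z_\alpha$ ($\alpha\ne0$) of weight 1. Put $Z_\alpha=(2M)^{|\alpha|}z_\alpha$, let $Z$ be the vector of the $Z_\alpha$ with $|\alpha|=1$, and put $\tx=x+I^{-1}Z$. Let $\EE_x$ be the Gaussian average over $x$ with covariance $hI^{-1}$. Let $\EE_z$ be the average under which the $Z_\alpha$ have mean zero and cumulants $h^{m-1}\nu_{\alpha_1,\dots,\alpha_m}(\theta)$, $m\ge2$. Define
\begin{gather*}
F=\sum_{|\alpha|\ge3}\nu_\alpha\tx^\alpha+\sum_{|\alpha|\ge2}Z_\alpha\tx^\alpha+h\sum_{|\alpha|\ge1}\frac{\partial^\alpha u(\theta)}{\alpha!}\tx^\alpha,\\
\langle f\rangle=\frac{\EE_x(fe^{F/h})}{\EE_xe^{F/h}},\qquad \cB(u)=\sum_{j\ge0}h^jB_j(u)=h^{-1}\EE_z\langle\tx\rangle .
\end{gather*}
The result does not depend on the scaling constant $M$.

From now on, $A$ denotes a bound of the form $C\rho^{-p}$, with $C$ depending on $R$, $D$ and the model. By [B1] and Cauchy's estimate, $F$ has type $A$, and its terms have weight at least 3. Let $\eta_1,\dots,\eta_d$ have weight 2. Lemma~\ref{average}, applied to $F+\eta^\top\tx$ and to $F$, shows that
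\begin{equation}\label{H}
H=h\log\langle e^{\eta^\top\tx/h}\rangle
\end{equation}
has type $A$, with terms of weight at least 3. Thus $\langle\tx\rangle=\nabla_\eta H|_{\eta=0}$ has type $A$ and no constant term. The first part of the lemma gives
\begin{equation}\label{Bbound}
\|B_j(u)\|_{r-\rho}\le A^{j+1}j!.
\end{equation}

Let $\Phi_k$ be the part of $\langle\tx\rangle$ of weight $k$. Then $\Phi_1=I^{-1}Z$. Gaussian integration by parts gives $\Phi_2=I^{-1}\EE_x\nabla_xF^{(3)}$, where $F^{(3)}$ is the part of $F$ of weight 3. The $j$th component of $\EE_z\EE_x\nabla_xF^{(3)}$ is $h\{\partial_ju+\sum_{r,s}I^{rs}(\kappa_{rsj}+\kappa_{r,js})\}$, and $\EE_z\Phi_k=O(h^2)$ for $k\ge3$. With [B2], this proves \eqref{B0}.

\subsection*{The tails of the posterior}

\begin{lemma}\label{tail}
Let $K\subset\Xi$ be compact and $r>0$. There are $C,c_1>0$ such that, for every $\theta\in K$ and every body $D'$ on which $|t|\le n$ and $\tr I(t)\le n$,
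\[
P_\theta\Bigl\{\int_{t\in D',\,|t-\theta|\ge r}e^{\ell(t)-\ell(\theta)}dt>e^{-c_1n}\Bigr\}\le Ce^{-c_1n}.
\]
\end{lemma}
{\sc Proof.} Integrating the score along a segment shows that the $L^1$ distance between $p_n(\cdot|t)$ and $p_n(\cdot|t')$ is at most $Cn|t-t'|$ on $D'$. Take $c$ from [B3], and partition the domain of integration by a grid of mesh $e^{-cn/(2d)}$. Choose a point $t_i$ in each of the at most $Cn^de^{cn/2}$ cells. The integral is at most $X_1+X_2$, where $X_1=\sum_ie^{\ell(t_i)-\ell(\theta)}$ and $X_2$ is the integral of the absolute error made in replacing $t$ by $t_i$. We have $E_\theta X_1^{1/2}\le Cn^de^{-cn/2}$ and $E_\theta X_2\le Cn^{d+1}e^{-cn/(2d)}$. Apply Markov's inequality. \qed

\subsection*{Proof of Theorem~\ref{expansion}}

We may assume that $r\le r_0$ and that $n$ is large. Take $\rho=r/2$, so that $A$ is a constant. Put $N=\lfloor\delta n\rfloor$ and $\lambda=(8N/n)^{1/2}$. The constants in the estimates involving $\lambda$ and $N$ below do not depend on the small number $\delta$.

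\medskip\noindent{\it Step 1: moments.} By [B1], \eqref{lah} and $k!/b!\le k^{k-b}$, for complex $h$ with $k|h|\le1$,
\begin{equation}\label{moments}
|\EE_z(z_{\alpha_1}\cdots z_{\alpha_k})|\le2^{k-\sum|\alpha_i|}(k|h|)^{k/2}.
\end{equation}
Now give the variables the values $h=1/n$ and $Z_\alpha=n^{-1}\ell_\alpha(\theta)-\nu_\alpha(\theta)$. Then $\EE_z$ agrees with $E_\theta$ on polynomials. Markov's inequality with exponent $2N$ gives $P_\theta(|z_\alpha|>\lambda)\le4^{-N|\alpha|}$. So the event $\mathcal E=\{\sup_\alpha|z_\alpha|\le\lambda\}$ has probability at least $1-C4^{-N}$. The type bound on $\langle\tx\rangle$ and \eqref{moments} give, for $1\le k<2N$,
\begin{equation}\label{Phi}
|\Phi_k|\le(C\lambda)^k\ \text{ on }\mathcal E,\qquad (E_\theta|\Phi_k|^2)^{1/2}\le(Ck/n)^{k/2}.
\end{equation}
Put $\Phi=\sum_{k<2N}\Phi_k$.

\medskip\noindent{\it Step 2: the local integrals.} Work on $\mathcal E$. For small $x$,
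\begin{equation}\label{local}
(\ell+u)(\theta+\tx)-(\ell+u)(\theta)=\frac n2Z^\top I^{-1}Z-\frac n2x^\top Ix+nF .
\end{equation}
Let $f(\tx)$ be 1 or $\tx$. For $x\in\mathbb R^d$ put $w=|x|+\lambda$, and for complex $\zeta$ put
\[
\Psi_f(\zeta)=f(\zeta\tx)\exp\{F(\zeta x,\zeta z;\zeta^2h)/(\zeta^2h)\}=\sum_k\Psi_{f,k}\zeta^k .
\]
Thus $\Psi_{f,k}$ is the part of $fe^{F/h}$ of weight $k$. When $|\zeta|w$ is small, $|F(\zeta x,\zeta z;\zeta^2h)|\le C(|\zeta|w)^3$. We can therefore fix $r_1>0$, independent of $\delta$, such that $\Psi_f$ is holomorphic for $|\zeta|\le4r_1/w$ and bounded there by
\[
\Omega=C\exp(nx^\top Ix/4+n\lambda^2).
\]
Hence $|\Psi_{f,k}|\le\Omega\{w/(4r_1)\}^k$. Take $r_1$, and then $\delta$, so small that $\lambda\le r_1$, that \eqref{local} holds for $|x|\le r_1$, and that $\{\theta+\tx:|x|\le r_1\}$ lies in $D$ and contains all $t$ with $|t-\theta|\le r_1/2$.

For $|x|\le r_1$ we sum the tail of the Taylor series, and for $|x|>r_1$ we bound its first $2N$ terms. In both cases
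\[
\Bigl|1_{\{|x|\le r_1\}}fe^{nF}-\sum_{k<2N}\Psi_{f,k}\Bigr|\le2\Omega(w/r_1)^{2N}.
\]
Let $\cI_f$ and $\cI_{f,k}$ be the expectations of $1_{\{|x|\le r_1\}}fe^{nF}$ and $\Psi_{f,k}$ for $x\sim N(0,I^{-1}/n)$. Gaussian moment bounds and $n\lambda^2=8N$ give
\[
\Bigl|\cI_f-\sum_{k<2N}\cI_{f,k}\Bigr|\le(C\lambda)^{2N},\qquad|\cI_{f,k}|\le Ce^{8N}(C\lambda)^k\quad(k<2N).
\]
Restricting the integral to $|x|\le\lambda$ gives $\cI_1\ge e^{-CN}$. Since $\EE_x$ preserves weight, the definition of $\langle\tx\rangle$ says that $\cI_{\tx,k}=\sum_{i\le k}\Phi_i\cI_{1,k-i}$. The terms of weight below $2N$ thus cancel in $\cI_{\tx}-\Phi\cI_1$. With \eqref{Phi}, we obtain for small $\delta$
\[
|\cI_{\tx}/\cI_1-\Phi|\le(C\lambda)^{2N}\le e^{-N}.
\]
Moreover, \eqref{local} and the lower bound on $\cI_1$ show that, for every sufficiently small $\delta$,
\begin{equation}\label{denom}
P_\theta\Bigl\{\int_De^{\ell(t)-\ell(\theta)}dt<n^{-d/2}e^{-CN}\Bigr\}\le C4^{-N}.
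\end{equation}
Apply Lemma~\ref{tail} with radius $r_1/2$, and take $\delta$ small compared with $c_1$. Outside an event of exponentially small probability, the posterior mass of $\{|x|>r_1\}$ is then exponentially small, and so is $\hat\theta_\pi-\theta-\Phi$.

\medskip\noindent{\it Step 3: expectations.} The posterior mean lies in $D$. As in \eqref{Phi}, inequality \eqref{moments} gives $(E_\theta|\Phi_k|^4)^{1/4}\le(Ck/n)^{k/2}$ when $8N\le n$, so $E_\theta|\Phi|^4\le C$. The Cauchy--Schwarz inequality on the exceptional event yields
\[
E_\theta|\hat\theta_\pi-\theta-\Phi|^2\le Ce^{-cn}.
\]
Since $\Phi_1=n^{-1}I^{-1}\nabla\ell$ and $\sum_{2\le k<2N}(Ck/n)^{k/2}=O(n^{-1})$, this proves \eqref{eff}.

Regard $\EE_z\Phi$ again as a polynomial in $h$. It equals $h\cB(u)$ modulo $h^N$, since $\EE_z$ does not lower weight. By the type bound and \eqref{moments}, it is bounded for $|h|\le2/n$. By Cauchy's estimate, its terms of degree at least $N$ contribute at most $C2^{-N}$ at $h=1/n$. Therefore
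\[
\Bigl|E_\theta\hat\theta_\pi-\theta-\sum_{j<N-1}n^{-j-1}B_j(u)\Bigr|\le Ce^{-cn}.
\]
For small $\delta$, the bounds $A^{j+1}j!\,n^{-j-1}$ from \eqref{Bbound} decrease by a factor of at least 2 at each step $j<N$. This gives \eqref{exp} for all shorter sums, and the theorem follows with $\delta/2$ in place of $\delta$. \qed

\section{The linearized equation}\label{appC}

Assume (a) or (b) of Theorem~\ref{mainthm}, and translate so that $0\in\Xi$. In this appendix and the next, $\cB$ and $B_j$ denote their first $q$ components. All bodies contain 0, and in case (a) they are rectangles.

Let $L=L(u)$ be the derivative of $\cB$ with respect to $u$. Then $hLv$ consists of the first $q$ components of
\begin{equation}\label{L}
\EE_z\bigl\{\langle\tx\,v(\theta+\tx)\rangle-\langle\tx\rangle\langle v(\theta+\tx)\rangle\bigr\}.
\end{equation}
By \eqref{B0}, $L=L_0+O(h)$, where $L_0v=\partial_1v/I_{11}$ in case (a) and $L_0v=I^{-1}\nabla v$ in case (b). In the two cases respectively, define
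\[
Jf(\theta)=\int_0^1\theta_1(I_{11}f)(s\theta_1,\theta_2,\dots,\theta_d)\,ds,\qquad
Jf(\theta)=\int_0^1\theta^\top(If)(s\theta)\,ds .
\]
For $\theta\in D_r$ these paths stay in $D_r$. We have $L_0J=1$ in case (a), and $JL_0f=f-f(0)$ in case (b).

\begin{lemma}\label{linear}
There is a power series of operators $L^-=L^-(u)$, whose coefficients depend polynomially on $u$ and do not depend on $D$, with the following properties.
\begin{itemize}
\item[\rm(i)] $LL^-=1$ in case {\rm(a)}, and $LL^-L=L$ in case {\rm(b)}.
\item[\rm(ii)] Write $L^-(u)\cB(u)=\sum_jh^jT_j(u)$. For each $R$ there are $C,p$ such that, if $u$ is holomorphic, $\|u\|_r\le R$ and $0<\rho<r\le r_0$, then
\[
\|T_j(u)\|_{r-\rho}\le(C\rho^{-p})^{j+1}j! .
\]
\end{itemize}
\end{lemma}
{\sc Proof.} It suffices to obtain (ii) with a loss of $4\rho$ in place of $\rho$.

\medskip\noindent{\it Step 1: the symbol of $L$.} With $H$ as in \eqref{H}, let $\Delta$ consist of the first $q$ components of $\nabla_\eta H-\nabla_\eta H|_{\eta=0}$. Substituting $e^{\eta^\top\tx/h}$ for $v(\theta+\tx)$ in \eqref{L} gives $\sigma=\EE_z(\Delta e^{H/h})$. Hence
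\[
hL=\sum_\alpha([\eta^\alpha]\sigma)(h\partial)^\alpha .
\]
Let $\tau_1,\dots,\tau_q$ have weight 2. By Lemma~\ref{average}, $\Gamma=h\log\EE_ze^{(H+\tau^\top\Delta)/h}$ has type $A$, with terms of weight at least 3. Write $\Gamma|_{\tau=0}=\phi+h\Gamma'$, where $\phi$ is free of $h$. Then $\phi=O(|\eta|^2)$, and $\Gamma'$ has no constant term. Differentiating $e^{\Gamma/h}$ in $\tau$ gives
\[
\sigma=a\,e^{\phi/h},\qquad a=\sum_ih^ia_i(\theta,\eta)=(\nabla_\tau\Gamma|_{\tau=0})\,e^{\Gamma'} .
\]
Both $a$ and $\phi$ have type $A$, with coefficients holomorphic in $\theta\in D_{r-\rho}$.

\medskip\noindent{\it Step 2: removal of the phase.} Define
\[
Qf=\sum_\alpha(h\partial)^\alpha\bigl\{([\eta^\alpha]e^{-\phi/h})f\bigr\}.
\]
Its coefficient of $h^j$ is $Q_jf=\sum_{|\alpha|-l=j}\partial^\alpha\{([\eta^\alpha](-\phi)^l)f\}/l!$. Nonzero terms have $|\alpha|\ge2l$, so $l\le j$. Thus $Q=1+O(h)$. Cauchy's estimate and $(j+l)!/l!\le4^jj!$ give
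\begin{equation}\label{Q}
\|Q_jf\|_{r-4\rho}\le A^{j+1}j!\,\|f\|_{r-3\rho}.
\end{equation}
Multiplying the two series gives $hLQ=\sum_jh^jP_j$, where
\begin{gather*}
P_jf(\theta)=\sum_{i+|\alpha|-l=j}\frac1{l!}\,\partial_t^\alpha\{c_{il\alpha}(\theta,t)f(t)\}\Big|_{t=\theta},\\
c_{il\alpha}(\theta,t)=[\eta^\alpha]\,a_i(\theta,\eta)\{\phi(\theta,\eta)-\phi(t,\eta)\}^l .
\end{gather*}
Again $|\alpha|\ge2l$, so $i+l\le j$, $|\alpha|\le2j$, and $|c_{il\alpha}|\le A^{j+1}i!$ on $D_{r-\rho}^2$.

The function $c_{il\alpha}$ vanishes to order $l$ at $t=\theta$. At least $l$ derivatives must therefore fall on it, and $\partial^\beta f$ occurs only for $|\beta|\le j-i$. On $D_{r-2\rho}$, the coefficient of $\partial^\beta f$ in such a term is at most
\[
A^{j+1}\frac{i!\,(j-i-|\beta|+l)!}{l!}\le4^jA^{j+1}(j-|\beta|)! .
\]
There are polynomially many terms in $j$. After enlarging $A$, we obtain
\begin{equation}\label{P}
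P_j=\sum_{|\beta|\le j}p_{j\beta}\partial^\beta,\qquad\|p_{j\beta}\|_{r-2\rho}\le A^{j+1}(j-|\beta|)! .
\end{equation}

\noindent{\it Step 3: the inverse.} Since $Q=1+O(h)$, we have $LQ=L_0+P$, where $P=\sum_{j\ge1}h^jP_{j+1}$. Put
\[
L^-=Q(1+JP)^{-1}J .
\]
In case (a), $LQ=L_0(1+JP)$, so $LL^-=1$. In case (b), given $v$, choose a series $c(h)$ with constant coefficients such that $f=Q^{-1}(v-c)$ vanishes at 0. This is possible because $Q^{-1}1=1+O(h)$. Since $Lc=0$, we have $JLv=JLQf=(1+JP)f$. Hence $L^-Lv=v-c$, which proves (i).

\medskip\noindent{\it Step 4: the estimate.} For $k\ge1$, the coefficient of $h^k$ in $(1+JP)^{-1}$ is a signed sum of the $2^{k-1}$ products
\[
JP_{j_1+1}\cdots JP_{j_m+1},\qquad j_1+\dots+j_m=k,\quad j_i\ge1 .
\]
Put $\omega(\theta)=\max_{i\le q}|\theta_i|$ and $\|f\|_s^*=\sup_{D_s}e^{-k\omega}|f|$. Direct integration gives $\|Jf\|_s^*\le Ck^{-1}\|f\|_s^*$. For $1\le j\le k$ and $|\beta|\le j+1$, Cauchy's estimate with radius $\rho j/k$ gives
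\[
\|\partial^\beta f\|^*_{s-\rho j/k}\le e^{\rho j}|\beta|!\Bigl(\frac k{\rho j}\Bigr)^{|\beta|}\|f\|_s^*\le e^j(2k/\rho)^{|\beta|}\|f\|_s^* .
\]
Also $(j+1-|\beta|)!\le(2k)^{j+1-|\beta|}$. By \eqref{P}, for $s\le r-2\rho$ the norm of $P_{j+1}$ between these spaces is at most $A^jk^{j+1}$. The integration removes one factor $k$:
\[
\|JP_{j+1}f\|^*_{s-\rho j/k}\le(Ak)^j\|f\|_s^* .
\]
In each product the losses add up to $\rho$. Returning to unweighted norms costs $e^{Ck}$, and $k^k\le e^kk!$. The coefficient of $h^k$ therefore has norm at most $A^kk!$ from $D_{r-2\rho}$ to $D_{r-3\rho}$. Combining this with \eqref{Bbound} and \eqref{Q} proves (ii). \qed

\section{Proof of Theorem~\ref{mainthm}}\label{appD}

{\it Step 1: Newton's method.} Put $u^{(1)}=u_0=-JB_0(0)$. Then $B_0(u_0)=0$; in case (b) this uses (S). Suppose that $U=u^{(m)}=\sum_{j<m}h^ju_j$ satisfies $\cB(U)=O(h^m)$. Define $u^{(2m)}$ by discarding the terms of degree at least $2m$ from
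\[
U-L^-(U)\cB(U).
\]
The substitution of $U$ is legitimate, and preserves Lemma~\ref{linear}(i), because all coefficients are polynomial in $u$. The first $m$ coefficients are unchanged, and
\[
\cB(u^{(2m)})=\cB(U)-LL^-\cB(U)+O(h^{2m}).
\]
In case (a) this is $O(h^{2m})$. In case (b), let $u^*$ solve \eqref{system}. Its coefficients extend holomorphically to $D_{r_0}$, by induction and integration. By triangularity we may adjust their additive constants so that $U-u^*=O(h^m)$. Then $\cB(U)=L(U)(U-u^*)+O(h^{2m})$, and $LL^-L=L$ gives the same conclusion.

We thus obtain a series $u=\sum h^ju_j$ with $\cB(u)=0$. Its coefficients are real on $\Xi$, holomorphic on $D_{r_0}$, and independent of the choice of $D$.

\medskip\noindent{\it Step 2: factorial growth.} Take $C,p$ from Lemma~\ref{linear} for $R=1+\sup_n\|u_0\|_{r_0}$. Fix a power of two $N$. For $m=1,2,4,\dots,N/2$, put
\[
\rho_m=c_0\min(m,N/m)^{-1/p},\qquad A_m=C\rho_m^{-p}=C_0\min(m,N/m).
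\]
The sum of the $\rho_m$ is bounded by two geometric series. We choose $c_0$, independently of $N$, so that this sum is at most $r_0/2$. Choose $\gamma$ with $\sum_{m\ge1}2C_0m^2e^{-\gamma\sqrt m}\le1$, and set
\[
r(1)=r_0,\quad r(2m)=r(m)-\rho_m,\qquad s_1=\frac1{4C_0N},\quad s_{2m}=s_me^{-\gamma/\sqrt m}.
\]
We show by induction that
\begin{equation}\label{induct}
\sum_{j<m}\|u_j\|_{r(m)}s_m^j\le\|u_0\|_{r_0}+\sum_{1\le i<m}2C_0i^2e^{-\gamma\sqrt i}\le R .
\end{equation}
This is clear for $m=1$. If it holds for $m$, then Lemma~\ref{linear} applies to $U(s)=\sum_{j<m}s^ju_j$ for every complex $s$ with $|s|\le s_m$. By Cauchy's estimate in $s$,
\[
\|[s^i]T_j(U(s))\|_{r(2m)}\le A_m^{j+1}j!\,s_m^{-i}.
\]
For $m\le k<2m$ we have $u_k=-\sum_{j\le k}[s^{k-j}]T_j(U(s))$. Since $2mA_ms_m\le1/2$, it follows that $\|u_k\|_{r(2m)}\le2A_ms_m^{-k}$. Hence
\[
\sum_{m\le k<2m}\|u_k\|_{r(2m)}s_{2m}^k\le2mA_me^{-\gamma\sqrt m}\le2C_0m^2e^{-\gamma\sqrt m},
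\]
which proves \eqref{induct} for $2m$.

The sum of $m^{-1/2}$ over the powers of two is less than 4, so $s_N\ge e^{-4\gamma}/(4C_0N)$. Given $k\ge1$, choose $N$ with $k<N\le2k$. Then \eqref{induct} for $m=N$ gives
\begin{equation}\label{gevrey}
\|u_k\|_{r_0/2}\le R(8C_0e^{4\gamma}k)^k\le C_D^{k+1}k! .
\end{equation}

\noindent{\it Step 3: a prior on one body.} Let $K$ be a compact subset of the interior of $D$. Put $N=\lceil\delta n\rceil$ and $U(s)=\sum_{j<N}s^ju_j$. If $\delta C_D\le1/4$, then $\|U(s)\|_{r_0/2}\le2C_D$ for $|s|\le2/n$. By \eqref{Bbound}, after decreasing $\delta$, the polynomial
\[
s\longmapsto\sum_{j<N}s^jB_j(U(s))(\theta)
\]
is bounded on this disc, uniformly in $\theta\in D$ and $n$. It vanishes to order $N$ at 0, since $\cB(u)=0$. By the Schwarz lemma its value at $1/n$ is $O(2^{-N})$. Apply Theorem~\ref{expansion} to the log-prior $U(1/n)$. For small $\delta$, the first $q$ components of the bias are $O(e^{-cn})$ on $K$, and \eqref{eff} holds.

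\medskip\noindent{\it Step 4: one prior for all compact sets.} Exhaust $\Xi$ by bodies $D^1,D^2,\dots$, each contained in the interior of the next, and put $D^0=\emptyset$. Apply Step 3 with $D=D^i$ and $K=D^{i-1}$, using a decreasing sequence $\delta_i$. Call the resulting log-prior $v_i$. Give $\pi_n$ the unnormalized density $e^{v_i}$ on $D^i\setminus D^{i-1}$ for $i\le i(n)$, and zero elsewhere. Here $i(n)\to\infty$ so slowly that $|t|$, $\tr I(t)$ and this density are at most $n$ on $D^{i(n)}$ for large $n$.

Fix $i$. For $i'\le i$, \eqref{gevrey} gives $|v_{i'}-v_i|\le C4^{-\delta_in}$ on $D^{i'}$. So the density on $D^i$ is $e^{v_i}\{1+O(e^{-cn})\}$, which proves the stated expansion of $\log\pi_n$. Let $\theta\in D^{i-1}$. By Lemma~\ref{tail} and \eqref{denom}, the posterior mass outside $D^i$ is exponentially small, except on an event of exponentially small probability. The posterior means under $\pi_n$ and under $e^{v_i}1_{D^i}$ are both bounded by $n$. Their difference is therefore exponentially small in $L^2$, uniformly on $D^{i-1}$. Step 3 completes the proof. \qed

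\section{Proofs for the corollaries and propositions}\label{appE}

{\sc Proof of Corollary \ref{cor1}.} Case (a) applies, and by \eqref{B0} the equation $B_0(u_0)=0$ says that $e^{u_0}/I$ is constant. \qed

\noindent{\sc Proof of Corollary \ref{cor2}.} The only cumulants that can be nonzero are $\nu_\alpha=-\partial^\alpha\psi/\alpha!$ for $|\alpha|\ge2$, and the cumulants of the score, which are derivatives of $\psi$. Thus [B1] and [B2] hold. The affinity in [B3] is
\[
\exp\bigl[-n\bigl\{\tfrac12\psi(t)+\tfrac12\psi(\theta)-\psi\bigl(\tfrac{t+\theta}2\bigr)\bigr\}\bigr].
\]
The expression in braces is at least $c|t-\theta|^2$ near $\theta$, and by convexity it increases along rays from $\theta$. This gives [B3].

To prove (S), fix $\psi$ and use the coordinates $\mu=\nabla\psi(\theta)$ as well as $\theta$. Define the invertible series of differential operators
\[
\cM f(\mu)=\EE_zf(\mu+Z)=f+\frac h2\sum_{r,s}I_{rs}\,\partial_{\mu_r}\partial_{\mu_s}f+O(h^2).
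\]
Since $\cM e^{\xi^\top\mu}=\exp[\{\psi(\theta+h\xi)-\psi(\theta)\}/h]$, testing on exponentials gives the operator identity
\begin{equation}\label{commute}
\cM\mu_r=(\mu_r+h\partial_{\theta_r})\cM .
\end{equation}
Hence the commutator $[\mu_s,\cM^{-1}\theta_r\cM]$ equals $h\delta_{rs}$. So $\cM^{-1}\theta_r\cM+h\partial_{\mu_r}$ commutes with every $\mu_s$, and is multiplication by a series $g_r$. Let $\cM^*$ be the formal transpose with respect to $d\mu$. Applying $\theta_r\cM=\cM(g_r-h\partial_{\mu_r})$ to 1, and also transposing it, we get
\begin{equation}\label{g}
\cM(g_r)=\theta_r,\qquad\cM^*\theta_r=(g_r+h\partial_{\mu_r})\cM^* .
\end{equation}

For $m\in\nabla\psi(\Xi)$, let $\Lambda_mf$ be the Laplace expansion in powers of $h$ of the mean of $f$ under the density proportional to $\exp[\{\theta^\top m-\psi(\theta)\}/h+u(\theta)]$ near the point where $\mu=m$. Integration by parts gives
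\[
\Lambda_m1=1,\qquad\Lambda_m\{(\mu_r-m_r)f\}=h\Lambda_m(\partial_{\theta_r}f+f\partial_{\theta_r}u).
\]
These relations determine $\Lambda_m$ recursively, because locally $f=f|_{\mu=m}+\sum_r(\mu_r-m_r)f_r$ with smooth $f_r$. Put $w=e^u/\det I$, so that $w\,d\mu=e^ud\theta$. The transpose of \eqref{commute} shows that $f\mapsto\cM^*(wf)(m)/\cM^*w(m)$ satisfies the same relations. It therefore equals $\Lambda_m$.

The $Z_\alpha$ with $|\alpha|\ge2$ have zero cumulants and may be set to zero. Then $\theta+\langle\tx\rangle$ is the Taylor series in $Z$ of $\Lambda_{\mu+Z}\theta$, since both expand the same ratio of local integrals when $h^{-1/2}Z$ is fixed and $h\to0$. By \eqref{g},
\[
\theta+h\cB(u)=\cM\Bigl\{\frac{\cM^*(w\theta)}{\cM^*w}\Bigr\}=\theta+h\,\cM\nabla_\mu\log\cM^*w .
\]
The series $w=(\cM^*)^{-1}1$ thus solves $\cB(u)=0$, which proves (S).

Finally, $\sum_s\partial_{\mu_s}I_{rs}=\partial_{\theta_r}\log\det I$, so $\sum_{r,s}\partial_{\mu_r}\partial_{\mu_s}I_{rs}=S$ and $\cM^*1=1+hS/2+O(h^2)$. The solution of \eqref{system} is unique up to constants, which gives \eqref{Sdef}. Taking $w=1$ gives $\cB=(h/2)I^{-1}\nabla_\theta S+O(h^2)$, and \eqref{second} follows from Theorem~\ref{expansion}. \qed

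\noindent{\sc Proof of Corollary \ref{cor3}.} Conditions [B1]--[B3] are preserved by local changes of coordinates that, with their inverses, are holomorphic and bounded on neighborhoods of fixed size. Indeed, each new $\ell_\alpha$ is a combination of the old $\ell_\beta$, $1\le|\beta|\le|\alpha|$, with holomorphic coefficients bounded by $C^{|\alpha|}$. This gives [B1]. The chain rule gives [B2], and [B3] holds because the change is uniformly bi-Lipschitz. We may therefore assume that $\theta^0=0$ and $g(\theta)=\theta_1$.

Let $\chi(t)$ be the solution at time $t_1$ of $\dot\theta=I^{-1}e_1/I^{11}$, starting from $(0,t_2,\dots,t_d)$, where $e_1$ is the first unit vector. The vector field is holomorphic and uniformly bounded near 0, and the Jacobian determinant of $\chi$ at 0 is 1. Hence $\chi$ is a change of coordinates of the above kind. We have $\chi_1(t)=t_1$, and for $r\ge2$,
\[
(\partial_1\chi)^\top I\,\partial_r\chi=\partial_r\chi_1/I^{11}=0 .
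\]
Apply Theorem~\ref{mainthm}(a) on a small cube in the coordinates $t$. \qed

\noindent{\sc Proof of Proposition \ref{lower}.} The expectation of $T$ is a polynomial of degree at most $n$ in the success probability $t$. Let $f(t)=\log\{t/(1-t)\}$. Choose $a<b$ with $f([a,b])\subset K$ and $1/2\notin[a,b]$. On this interval,
\[
f^{(n+1)}(t)=n!\{(-1)^nt^{-n-1}+(1-t)^{-n-1}\}
\]
has modulus at least $c\,n!$. The finite difference of order $n+1$ with step $s=(b-a)/(n+1)$ annihilates the polynomial. By the mean value theorem for differences,
$2^{n+1}\sup_K|E_\theta T-\theta|\ge c\,n!\,s^{n+1}$. Stirling's formula gives the claim. \qed

\noindent{\sc Proof of Proposition \ref{necessary}.} We prove by induction on $j$ that solutions $u_0,\dots,u_{j-1}$ of \eqref{system} exist, and that every derivative of positive order of $e_n=v_n-\sum_{i<j}n^{-i}u_i$ is $O(n^{-j+\epsilon})$ on $K$ for every $\epsilon>0$. For $j=0$ this is Cauchy's estimate.

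Theorem~\ref{expansion} gives $\sum_{i\le j}n^{-i}B_i(v_n)=O(n^{-j-1})$. Each $B_i$ is a polynomial in derivatives of the log-prior. So the induction hypothesis and \eqref{B0} yield
\[
\nabla e_n=n^{-j}G_j+O(n^{-j-1+\epsilon}).
\]
Thus $G_j$ is a uniform limit of gradients on $K$. Its Jacobian matrix is symmetric on $K$, and on $\Xi$ by analyticity. Since $\Xi$ is convex, $G_j=\nabla u_j$ for some $u_j$. The gradient of $e_n-n^{-j}u_j$ is $O(n^{-j-1+\epsilon})$ for every $\epsilon>0$, and its derivatives of each order are bounded. The interpolation inequality
\[
\|f\|_{C^k(K)}\le C\|f\|_{C^0(K)}^{1-k/m}\|f\|_{C^m(K)}^{k/m},
\]
with $m$ arbitrarily large, completes the induction. \qed

\end{document}
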